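# Short Proofs of Safety and Progress for Corrected Multi-Path Cellular Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cellular flow protocol of Johnson and Mitra, the cells of a partitioned plane carry colored entities from sources to targets, and all entities on a cell move together. We give short proofs of its safety and progress theorems. Neither theorem holds if the printed code and formulas are read literally, and we give a counterexample to each, so our proofs concern corrected statements. Under the original geometric assumptions, separation survives arbitrary crashes, provided a cell shortens any step that would land two entities too close together. With or without this brake, every entity still connected to its target reaches it, provided crashes are finitely many and spare the targets, and sources do not block other traffic forever. With several colors, progress also requires that signals obey a fair lock on each intersection and that crashes leave no intersection deadlocked. With one color, it is the original progress theorem under its original hypotheses.

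*Keywords:* distributed traffic control, self-stabilization, liveness

## 1. Introduction

A conveyor grid or robot fleet under local control must keep its loads apart and deliver them, even when some controllers crash. Johnson and Mitra [1, 2] model such a system by dividing a planar region into *cells*. Each cell moves all the *entities* on it by a common vector. An entity has a *color*, which determines the source cell that creates it and the target cell that consumes it.

Their protocol has four parts. Cells compute shortest routes, lock the places where routes of different colors meet, signal one neighbor at a time to approach, and move when signaled. Two theorems are stated in [1]. *Safety* says that entities on a cell always keep a minimum distance. *Progress* says that, once crashes stop, entities that can still reach their targets do so.

We cannot prove these statements to the letter, because both are false when so read (Section 6). Under the geometric assumptions of [1], we prove the following.

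- **Safety (Theorem 1).** The printed movement rule can lose separation only by landing two entities too close together in the same round. With a brake that prevents this, safety holds under all crash patterns and with the original constants.
- **Progress (Theorem 2).** Suppose crashes are finitely many and spare the targets, and sources are fair. Then progress holds with or without the brake. For one color nothing more is needed. For several colors we correct the signaling rule, specify the lock that [1] treats as a black box, and use precise versions of its informal conditions on sources and deadlocks.

Section 6 lists the differences from [1].

**Contributions over Previous Work.** The progress proof in [1] identifies the limits of several gossiped variables, then shows by an induction with nested cases that waiting cells are signaled infinitely often. Our proof is simpler in two ways.

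(A) Progress depends only on the tail of an execution. The gossiped sets only grow, so they settle, and we need not know when or to what.

(B) We examine a cell nearest to the target on which some entity stays forever. This one argument shows both that a color with access to the lock is delivered and that the lock changes hands.

The safety proof rests on one geometric fact: motion toward one side of a cell never approaches another side.

**Paper Organization.** Sections 2 and 3 define the model and the algorithm, and Section 4 contains the proofs. Section 5 covers related work, Section 6 gives the counterexamples and corrections, and Section 7 concludes.

## 2. Physical Model

**Cells and Entities.** A polygon is partitioned into finitely many convex polygonal cells $P_i$, any two of which meet in a whole side, in a point, or not at all. Cells with a common side are *neighbors*. Each color $c$ from a finite set has one source $sid_c$ and one target $tid_c\ne sid_c$.

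An entity is a disc of radius $l$, identified with its center. Given a safety gap $r_s\ge0$, put
$$d=l+r_s,\qquad D=2l+r_s .$$
Cell $i$ has a step length $v_i$ with $0<v_i<l$.

**Regions.** The *depth* of a point with respect to a side of $P_i$ is its signed distance from the line of that side, positive inside $P_i$. Write $h_{ij}$ for the depth with respect to the side shared with $j$. The *core* of $i$ consists of the points all of whose depths are at least $l$. The *inner side* $I_{ij}$ is the part of the core where $h_{ij}=l$.

**Geometric Assumptions.** These are the two assumptions of [1], for all neighbors $i,j$.

**Assumption 1 (Projection).** There is a unit vector $u_{ij}$ along which every point of $P_i$ reaches the side shared with $j$ without leaving $P_i$.

**Assumption 2 (Transfer).** The segments $I_{ij}$ and $I_{ji}$ have equal length.

The two segments are parallel, so $I_{ji}=I_{ij}+w_{ij}$ for some vector $w_{ij}$.

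**Lemma 1.** *Motion along $u_{ij}$ strictly decreases $h_{ij}$ and decreases no other depth in $P_i$.*

*Proof.* Depths are affine functions, so it suffices to test each at one point. An interior point reaches the common side, so $h_{ij}$ decreases. The midpoint of any other side travels a positive distance within $P_i$, so the depth with respect to that side does not decrease. ∎

Hence a point $p$ of the core stays in the core until it reaches $I_{ij}$, after traveling some distance $\tau(p)\ge0$. Its *landing point* is
$$\lambda(p)=p+\tau(p)\,u_{ij}+w_{ij}\in I_{ji}.$$

## 3. The Traffic Control Algorithm

An execution starts with all cells empty and consists of synchronous rounds, between which cells may crash. A crashed, or *faulty*, cell takes no further part, and its distance estimates are read as $\infty$. A round runs *Route*, *Lock*, *Signal* and *Move*, and then sources may place entities. Unless stated otherwise, a cell *is empty* or *carries* a color according to its contents at the start of the round.

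**Route.** Initially $dist_i[c]$ is $0$ at $tid_c$ and $\infty$ elsewhere. Using its neighbors' values from the previous round, each cell $i\ne tid_c$ sets
$$dist_i[c]:=1+\min_j dist_j[c].$$
It lets $next_i[c]$ be the neighbor of least identifier that attains the minimum, or $\bot$ if the minimum is infinite.

**Lock.** Each cell keeps a set of cells $path_i[c]$, initially empty. If $i$ is $sid_c$, carries $c$, or belongs to $path_i[c]$, it adds $i$ and $next_i[c]$ (unless this is $\bot$) to the set. It then adds the sets $path_j[c]$ of its non-faulty neighbors.

If $i\in path_i[c]\cap path_i[b]$ for some $b\ne c$, then $i$ is *open* to $c$ exactly in the rounds in which $c$ holds the lock governing $i$. Otherwise $i$ is open to $c$. As in [1], locks come from a separate service, which we specify in Section 4.3.

**Signal.** A non-faulty neighbor $i$ *requests $j$ for $c$* if it carries $c$ and $next_i[c]=j$. Cell $j$ keeps one token per color, which is unassigned or rests on a neighbor. Signals and tokens may be chosen in any way that obeys three rules.

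- **(S1)** Cell $j$ issues at most one signal per round. A *$c$-signal* goes to the neighbor $i$ on which the $c$-token rests. It requires that $j$ is open to $c$, carries no other color, and has no entity $q$ with $h_{ji}(q)\le3d$.
- **(S2)** After a finite start-up period, if $j$ is empty and open to some requested color, it issues a signal of such a color.
- **(S3)** An unassigned $c$-token may be given to any requester for $c$. An assigned one moves only after a $c$-signal. It then passes to a different requester for $c$ if there is one, and otherwise stays or becomes unassigned.

Rule (S3) does not ask for round-robin choice.

**Move.** Cell $i$ moves exactly when it requests $j$ for $c$ and receives a $c$-signal from $j$. It then makes a *full step* of length $\sigma=v_i$. Entities with $\tau(p)>\sigma$ are translated by $\sigma u_{ij}$. The others *cross*: they are consumed if $j=tid_c$, and are otherwise put on $j$ at $\lambda(p)$. All cells move simultaneously, so an entity moves at most once per round.

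The following rule is our addition, and is needed only for safety.

> **Brake.** If a full step would land two entities less than $D$ apart, the cell makes a *short step*, with $\sigma=\min_p\tau(p)$. In later rounds it neither signals nor places entities until it has made a full step or become empty.

**Sources.** At the end of a round, if $sid_c$ is open to $c$ and now carries no other color, it may place finitely many entities of color $c$ in its core. Each must be at distance at least $D$ from every other entity on the cell.

By (S1) and the placement rule, a cell never carries two colors. By Lemma 1, every entity lies in the core of its cell.

## 4. Analysis

### 4.1. Safety

A state is *safe* if any two entities on the same cell are at distance at least $D$.

**Theorem 1.** *Under Assumptions 1 and 2, with the brake, every reachable state is safe, whichever cells crash. Without the brake, an execution is safe until two entities that cross together land less than $D$ apart.*

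*Proof.* The initial state is safe, and crashes move nothing. Consider a round that starts in a safe state and ends with entities $p,q$ on cell $j$. If either was just placed, the placement rule separates them. If both were already on $j$, their distance is unchanged.

If both arrived, they came from the same neighbor by (S1). After a full step they are at least $D$ apart, because of the brake or by hypothesis. In a short step they have equal $\tau$, so $\lambda$ translates both by the same vector.

Finally, suppose $p$ arrived from $i$ and $q$ was already on $j$. Since $j$ signaled $i$, the round began with $h_{ji}(q)>3d$. Cell $j$ did not move toward $i$: that would need a signal from $i$, hence $h_{ij}(p)>3d>l+v_i$, and $p$ could not have crossed. So $h_{ji}(q)>3d$ still holds, by Lemma 1. As $p$ lands with $h_{ji}(p)=l$, their distance exceeds $3d-l\ge D$. ∎

### 4.2. Stabilization of Routes and Paths

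From now on, fix an infinite execution, with or without the brake, that satisfies the following.

**Assumption 3.** There are finitely many crashes, and no target crashes.

Let $\rho_c(i)$ be the distance from $i$ to $tid_c$ through the cells that never crash. It is $\infty$ if $i$ crashes or is cut off.

**Lemma 2.** *If $0<\rho_c(i)=h<\infty$, then from the $h$-th round after the last crash on, $next_i[c]$ is the least neighbor $j$ with $\rho_c(j)=h-1$.*

*Proof.* We claim that $t$ rounds after the last crash, every cell $k$ satisfies
$$\min(dist_k[c],\,t+1)=\min(\rho_c(k),\,t+1).$$
For $t=0$ this holds because $dist_k[c]$ and $\rho_c(k)$ both vanish exactly at the target. At the target and at faulty cells they always agree. At any other cell, each side for $t+1$ is one plus the minimum of the same side for $t$ over the neighbors. The claim follows by induction.

So in round $h$ and later, the neighbors of $i$ at distance $h-1$ report $h-1$, and the others report at least $h$. ∎

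Fix a connected component $Z$ of the cells that never crash. After the last crash, no entity crosses into or out of $Z$. Call a color *connected* if its target lies in $Z$.

**Lemma 3.** *From some round on, all cells of $Z$ have the same constant set $path[c]=W_c$. It contains $sid_c$ if $sid_c\in Z$. Whenever $i\in Z$ carries $c$, it contains $i$ and $next_i[c]$ (unless this is $\bot$).*

*Proof.* The sets only grow and are bounded, so they become constant. From then on *Lock* adds nothing. Thus each set contains those of the neighbors in $Z$, and also the listed cells. ∎

### 4.3. Scheduling of Intersections

A cell of $Z$ is *shared* if it lies in two of the sets $W_c$. Join two colors if their sets have a common cell in $Z$. A *group* is a connected class of at least two colors, and its *intersection* consists of the shared cells in its sets. Each group has one lock, which governs its intersection.

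We require that, from some round on, the lock service behaves as follows.

- **(L1)** At most one color holds the lock, and it loses the lock only in a round in which the intersection is empty.
- **(L2)** No color keeps the lock forever if the intersection is eventually always empty.
- **(L3)** Unless some color keeps the lock forever, every color of the group holds it infinitely often.

For example, it suffices to pass the lock on in cyclic order whenever the intersection is empty. Following [1], we leave the distributed implementation to mutual exclusion and snapshot algorithms [7].

**Assumption 4 (Fair Sources).** The source of a connected color $c$ places only finitely many entities if, from some round on, either

1. it is open to $c$, and some neighbor always requests it for $c$ but receives no $c$-signal; or
2. $c$ keeps a lock while an entity of another connected color of its group stays on one cell of $Z$.

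A source is thus restricted only when other traffic would wait forever.

**Assumption 5 (Non-Deadlocking Crashes).** There is a round $T$, from which on Lemmas 2 and 3, (S2) and (L1)–(L3) all apply, with two properties. In round $T$, the entities on each intersection have a single color, and that color holds the lock. From $T$ on, intersections carry only connected colors.

With one color there are no groups. Then (L1)–(L3), Assumption 4(2) and Assumption 5 are vacuous, and $T$ is any sufficiently late round.

**Lemma 4.** *In every round after $T$:*

*(a) all entities on an intersection have the color that holds its lock;*

*(b) if a color newly acquires the lock, the intersection is empty;*

*(c) a cell $j\in Z\cap W_c$ that is open to $c$ carries no other color, and is not open to any $b\ne c$ with $j\in W_b$.*

*Proof.* If an entity of color $c$ enters a shared cell, by crossing or placement, that cell lies in $W_c$ by Lemma 3. So $c$ holds the lock. Therefore, if (a) holds in one round, the next round starts with only the old holder's entities on the intersection. If there are any, the holder is unchanged by (L1). Induction from $T$ gives (a) and (b).

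For (c), use Lemma 3 if $j$ is not shared. If $j$ is shared, then $c$ holds the lock, and (a) and (L1) apply. ∎

### 4.4. Progress toward the Targets

An entity is *stuck* if it eventually stays on one cell forever. After $T$, each crossing by an entity of a connected color $c$ in $Z$ lowers $\rho_c$. Such an entity is therefore eventually consumed or stuck.

**Lemma 5.** *An entity of a connected color in $Z$ takes part in only finitely many moves.*

*Proof.* We may assume that the entity $p$ is stuck on a cell $i$. Each full step lowers $\tau(p)\ge0$ by $v_i$, so there are finitely many. After the last of them, one short step closes $i$ to new entities for good, and every short step removes an entity. So there are finitely many short steps too. ∎

**Lemma 6.** *Let $c$ be a connected color that belongs to no group or holds its lock infinitely often. Then no entity of color $c$ is stuck in $Z$.*

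*Proof.* Suppose otherwise. Among the cells of $Z$ with a stuck entity of color $c$, choose $i$ with $\rho_c(i)$ least, and let $j=next_i[c]\in W_c$. We discard finitely many initial rounds whenever convenient. Thus $i$ always requests $j$ for $c$ and, by Lemma 5, never receives a $c$-signal from $j$.

*Step 1: $j$ issues only finitely many $c$-signals.* Suppose it issues infinitely many. Since $i$ is always waiting, (S3) passes the token to a different requester after each one. That neighbor remains a requester until the next $c$-signal, and then it moves. Hence two distinct neighbors move color $c$ toward $j$ infinitely often.

By Lemma 5, each of the two is visited by infinitely many entities of color $c$. Some of these were placed after $T$, so both neighbors lie on the route from $sid_c$. But that route is a simple path and has only one cell preceding $j$, a contradiction.

*Step 2: $j$ is eventually always open to $c$ and nonempty.* Discard the rounds up to the last $c$-signal of $j$. If $j$ were empty and open to $c$, then (S2) would force a signal, and by Lemmas 3 and 4(c) it would be a $c$-signal. So $j$ is nonempty whenever it is open to $c$.

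If $j$ is not shared, it is always open to $c$. If $j$ is shared, Lemma 4(b) shows that $c$ never newly acquires the lock again. Since $c$ holds it infinitely often, $c$ holds it always, and again $j$ is always open to $c$.

*Step 3: an entity is stuck on $j$.* By Lemmas 3 and 4(c), cell $j$ carries only color $c$ and admits no other. No entity of color $c$ crosses into it, since it issues no $c$-signal. If $j=sid_c$, only finitely many are placed on it, by Assumption 4(1). So eventually nothing enters $j$, yet $j$ is never empty. Some entity of color $c$ is therefore stuck on $j$, which contradicts $\rho_c(j)<\rho_c(i)$. ∎

**Theorem 2.** *Consider an execution, with or without the brake, that satisfies Assumptions 1–3. Let $\rho_c(i)<\infty$, and suppose (L1)–(L3) and Assumptions 4 and 5 hold in the component of $i$. Then every entity of color $c$ that is on $i$ at least $\rho_c(i)$ rounds after the last crash later crosses to $next_i[c]$, and is eventually consumed by $tid_c$.*

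*Proof.* Let $Z$ be the component of $i$. By Lemma 2, it suffices to show that no entity of color $c$ is stuck in $Z$. Suppose one is. By Lemma 6, $c$ belongs to a group and holds its lock only finitely often. By (L3), another color $b$ keeps that lock forever.

By (L2) the intersection is nonempty infinitely often, and by Lemma 4(a) it then carries $b$. So $b$ is connected, by Assumption 5. By Assumption 4(2), only finitely many entities of color $b$ are ever placed. By Lemma 6 applied to $b$, all those in $Z$ are consumed. The intersection is then empty forever, a contradiction. ∎

## 5. Related Work

The model, the protocol and the two theorems are due to Johnson and Mitra [1, 2]. They extend the one-color, square-grid protocol of Johnson, Mitra and Manamcheri [3]. Our statements about the printed text refer to the arXiv version [1], which we have not compared with the journal version [2]. We know of no independent proof of these theorems.

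Two ingredients of Theorem 1 come from [1]: a signal certifies a clear strip, and mutual signals preclude crossings. The idea of working outward from the target is also there. Examining the blocked resource that is least in an acyclic order is the classical argument of Dally and Seitz [4] for deadlock freedom. Lemma 6 adapts it to starvation in the presence of tokens and locks.

Lemma 2 is the standard convergence of Bellman–Ford routing, proved here for completeness. Self-stabilizing versions are analyzed by Dolev, Israeli and Moran [5] and by Devismes and Johnen [6].

## 6. Discussion

Nothing in this section is used in the proofs.

**The Printed Safety Theorem Fails.** Take three squares of side $100$ in a row, with source $[0,100]^2$ and the target at the right end. Let $l=10$ and $r_s=1$, with step length $9.5$, so that $D=21$. The source may place entities at $(89.75,40)$ and $(80.75,59)$, since their distance is $\sqrt{442}>21$. Both cross in the same full step and land at $(110,40)$ and $(110,59)$. Their distance is now $19<2l$, so the discs overlap. The brake acts only in situations of this kind, and leaves every safe execution unchanged.

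**The Printed Fairness Formula Is Too Weak.** Assumption 4 of [1] says in words that sources do not block other traffic perpetually. Its formal version asks only that permanently waiting neighbors of sources, and permanently occupied shared cells, eventually get a signal.

On a $3\times3$ grid of large squares, send red from the west cell to the east cell and blue from the south cell to the north cell. Break ties so that the south cell's red route avoids the center. Let red obtain the lock and send a stream that never leaves the center empty. The center is signaled in every round, no cell requests a source, and nothing crashes. Yet a blue entity placed on the south cell waits forever. Our Assumption 4(2) formalizes the verbal condition instead. Our Assumption 4(1) follows from the first formal condition of [1].

**Readings for One Color.** We initialize the target's distance to $0$ and apply the crossing test only to the exit side, as the text of [1] intends. The printed landing formula agrees with $\lambda$ whenever it maps $I_{ij}$ into $I_{ji}$. Every run of the printed *Signal* code obeys (S1)–(S3). So for one color, Theorem 2 covers the original protocol with all its nondeterminism.

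**Corrections for Several Colors.**

1. Targets relay the routes of other colors, as the definition of target distance in [1] presupposes.
2. The lock is tested at the receiving cell, and also before a placement. The printed code tests it at the sender, which lets two colors enter a one-lane bridge from opposite ends.
3. Requests, tokens and signals carry a color, and an empty cell serves a color to which it is open. Otherwise a neighbor without the lock could block the color that has it.
4. Condition (L2) makes an idle holder release the lock. The printed rule waits until the holder has used the intersection, which may never happen.
5. Assumption 5 of [1] allows at most one color on an intersection in every state. We need this in one late round only, but we add two conditions that exclude deadlocks: the lock resumes with the occupying color, and no entity cut off from its target occupies an intersection. The conclusion of [1] excludes blocking by deadlocked entities in words.
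6. We impose Assumption 5 on the cells that are actually locked. The analysis in [1] identifies these with the overlaps of the current routes, but the printed path sets also retain cells from before a crash. Our proof works for any computation of these sets that satisfies Lemma 3.

## 7. Conclusion

With the brake, safety follows from the fact that motion toward one side of a cell approaches no other side. Under Assumptions 1–5 and a lock satisfying (L1)–(L3), progress follows by examining a stuck entity nearest to its target. The argument gives no bound on delivery time, and such a bound would need quantitative assumptions on the sources and the lock.
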